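# Bivariate drift without minorisation: escape times and $L^p$ convergence of Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a discrete-time Markov chain, not necessarily reversible, with an invariant probability $\pi$ on a countably generated space. Let $N$ be the least time such that two independent copies, however started, stay for $N$ steps in any set $A$ of pairs with $(\pi\times\pi)(A)\leqslant 1/2$ with probability at most $(\pi\times\pi)(A)$. We show that $N$ equals the worst-case $L^2$ mixing time, up to absolute constants. Equivalently, this mixing time is determined by a family of bivariate geometric drift conditions, with no minorisation or aperiodicity assumption. A weighted version, which does not require uniform ergodicity, characterises the time at which the transition density approaches one in $L^4(\pi\times\pi)$, and gives bounds $M(x)\rho^n$ with explicit $M$ and $\rho$. The main step is an inequality which, for $1<p\leqslant2$, bounds the $L^p$ distance to $\pi$ at a fixed time in terms of ergodic averages of the pair. For total variation we obtain upper bounds only.

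*Keywords:* Drift conditions; Escape times; Mixing times; Non-reversible chains; Shift coupling; Hausdorff–Young inequality

## 1. Introduction

Quantitative bounds of the form

$$\|P^n(x,\cdot)-\pi\|\leqslant M(x)\rho^n \tag{1}$$

are usually derived from a drift condition, which controls hitting times, together with a minorisation condition, which turns visits into regenerations (Meyn and Tweedie, 1994; Rosenthal, 1995; Baxendale, 2005; Jerison, 2019). With one-step conditions, even the best such bound can be far from the truth (Qin and Hobert, 2021).

Roberts and Tweedie (1999) put their regeneration estimates to two separate uses. One copy of the chain gives shift coupling bounds on ergodic averages, following Roberts and Rosenthal (1997). Two independent copies, controlled by a bivariate test function, give Eq. (1). Here we apply the first of these methods to the process used in the second. We find that minorisation can then be dropped, and that for $L^p$ convergence times the resulting criterion loses only an absolute constant, whatever the chain.

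In Section 2 we relate bivariate drift to escape times, and in Section 3 we deduce $L^p$ bounds on ergodic averages. Section 4 contains the main step, which removes the time average. The results are combined in Section 5.

Throughout, $P$ is a Markov kernel on a countably generated space $\mathsf X$, with an invariant probability $\pi$. We assume neither irreducibility nor reversibility. Let $Z_n=(X_n,X_n')$ be a pair of independent copies, with kernel $P_2$ and invariant law $\pi_2=\pi\times\pi$. The *escape time* from a measurable set $A\subseteq\mathsf X^2$ is

$$\sigma(A)=\inf\{n\geqslant0:Z_n\notin A\}.$$

Given a measurable $V:\mathsf X\to[1,\infty]$, put $W(x,y)=[V(x)+V(y)]/2$. For an integer $N\geqslant1$, our basic condition is

$$\mathsf P_z[\sigma(A)>jN]\leqslant W(z)\,\pi_2(A)^j,\qquad j\geqslant1,\quad \pi_2(A)\leqslant\tfrac12, \tag{2}$$

for every $z$ with $W(z)<\infty$. Let $N_0$ be the least $N$ for which Eq. (2) holds with $V\equiv1$. In that case the Markov property shows that it is enough to check $j=1$. Let $N_1$ be the least $N$ for which Eq. (2) holds for some $V$ with $\pi(V)\leqslant2$. Minima of empty sets are infinite.

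For a finite complex measure $\nu$ and $1<p<\infty$, write $\|\nu\|_p$ for the $L^p(\pi)$ norm of $\mathrm d\nu/\mathrm d\pi$, with $\|\nu\|_p=\infty$ if there is no density. On $\mathsf X^2$ we use $\pi_2$ in place of $\pi$. Each of these norms dominates the total variation norm in Eq. (1). Define

$$t_2=\min\Big\{n\geqslant1:\sup_x\|P^n(x,\cdot)-\pi\|_2\leqslant\tfrac12\Big\},$$

$$\bar t_4=\min\Big\{n\geqslant1:\Big(\int\pi(\mathrm dx)\,\|P^n(x,\cdot)-\pi\|_4^4\Big)^{1/4}\leqslant\tfrac12\Big\}.$$

The first is the usual $L^2$ mixing time. The second can be finite without uniform ergodicity, as it is for Gaussian autoregressions. We prove in Theorem 5.2 that

$$\tfrac16N_0\leqslant t_2\leqslant4\cdot10^6N_0,\qquad \tfrac1{24}N_1\leqslant\bar t_4\leqslant4\cdot10^6N_1 . \tag{3}$$

No attempt has been made to optimise the constants.

There are two close predecessors. Hermon and Peres (2018) characterised the $L^2$ mixing time of finite *reversible* chains in continuous time by the escape times of a single copy, and Eq. (2) is modelled on their criterion. Eberle and Lörler (2026), building on Chatterjee (2023), showed that the $L^2$ *relaxation* time of a non-reversible Markov semigroup is comparable to that of the time averages of two independent copies. Their result concerns operator norms. Passing from it to a fixed starting point costs a factor of order $\log(1/\min_x\pi(x))$ on a finite space, and needs additional smoothing on a general space. Example 1 below shows that, without reversibility, even the relaxation time and the one-copy escape time together do not determine the order of $t_2$. The qualitative idea that a product detects periodicity comes from the theory of weak mixing (see Aaronson et al., 1979).

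Other hitting-time results for non-reversible chains concern mixing at a random time (Oliveira, 2012; Peres and Sousi, 2015), or targets that move with time (Sousi and Winkler, 2014). The spectral profile (Goel et al., 2006) gives upper bounds on $t_2$, but these are not sharp up to constants even for reversible chains (Kozma, 2007). We know of no earlier constant-factor characterisation of $t_2$ for arbitrary chains by escape from fixed sets.

We use the following standard facts. If $1/p+1/q=1$, then $\|\nu\|_p$ is the supremum of $|\nu(f)|$ over bounded $f$ with $\|f\|_q\leqslant1$. For any bounded complex kernel $R$,

$$\|\nu P\|_p\leqslant\|\nu\|_p,\qquad \|\nu R\|_p\leqslant\int|\nu|(\mathrm dy)\,\|R(y,\cdot)\|_p . \tag{4}$$

The integrand is measurable, since the norm can be computed as a limit along a generating sequence of finite partitions. Finally, we write $D_n(x,\cdot)=P^n(x,\cdot)-\pi$, so that $D_kD_l=D_kP^l=D_{k+l}$.

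## 2. Bivariate drift and escape times

We first show that Eq. (2) is equivalent to a family of geometric drift conditions. The argument is the usual correspondence between test functions and generating functions of hitting times (Meyn and Tweedie, 1993, Ch. 15).

Say that *bivariate drift holds at scale $N$ with weight $V$* if, whenever $0<\delta\leqslant1/2$ and $\pi_2(A)\leqslant\delta$, there is a measurable function $h$ on $\mathsf X^2$ with

$$1\leqslant h\leqslant W/\delta,\qquad P_2h\leqslant\delta^{1/N}h\quad\text{on }A. \tag{5}$$

No drift is required outside $A$, and $A^c$ need not be small or petite.

**Theorem 2.1.** (a) *If bivariate drift holds at scale $N$ with weight $V$, then Eq. (2) holds with $2N$ in place of $N$.*

(b) *If Eq. (2) holds, then bivariate drift holds at scale $3N$ with the same weight.*

**Proof.** Write $\sigma=\sigma(A)$.

(a) The process $\delta^{-(n\wedge\sigma)/N}h(Z_{n\wedge\sigma})$ is a supermartingale. Hence

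$$\mathsf P_z[\sigma>2jN]\leqslant\delta^{2j}h(z)\leqslant W(z)\delta^{j}.$$

Now let $\delta$ decrease to $\pi_2(A)$.

(b) Put $\gamma=\delta^{-1/3}$ and $h(z)=\mathsf E_z[\gamma^{\sigma/N}]$. Then $h\geqslant1$, and $P_2h=\delta^{1/(3N)}h$ on $A$. With $J=\lceil\sigma/N\rceil$ we have $\mathsf P_z[J>j]\leqslant W(z)\gamma^{-3j}$ for all $j\geqslant0$. Therefore

$$h(z)\leqslant1+(\gamma-1)\sum_{j\geqslant0}\gamma^j\,\mathsf P_z[J>j]\leqslant W(z)\Big(1+\frac{\gamma^2}{\gamma+1}\Big)\leqslant W(z)\gamma^3,$$

since each term in the bracket is at most $\gamma^3/2$. □

The normalisation $\pi(V)\leqslant2$ costs only a logarithm. If Eq. (2) holds with $\pi(V)=B<\infty$, then it also holds with $1+V/B$ in place of $V$ and $N(1+\lceil\log_2B\rceil)$ in place of $N$.

## 3. Shift coupling bounds in $L^p$

In this section we assume Eq. (2) with $\pi(V)<\infty$. We fix an initial law $\zeta$ on $\mathsf X^2$ with $w=\zeta(W)<\infty$. Our aim is a bound of order $1/n$ on ergodic averages, like that given by shift coupling but in a stronger norm.

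Both proofs apply Eq. (2) to level sets of a potential, in the spirit of Peres and Sousi (2015) and Hermon and Peres (2018). Neither uses the product structure of $P_2$.

**Lemma 3.1.** *For every $l\geqslant3N$,*

$$\Big\|\frac1N\sum_{k=l}^{l+N-1}\zeta P_2^k\Big\|_2\leqslant5w^{1/6}. \tag{6}$$

**Proof.** By Eq. (4) we may take $l=3N$. Call the average $\bar\zeta$. We claim that for every measurable $B$,

$$\bar\zeta(B)\leqslant c\,\pi_2(B)^{3/4},\qquad c=8w^{1/4}. \tag{7}$$

Let $a=\bar\zeta(B)$. If $a\leqslant16\pi_2(B)$, then Eq. (7) follows from $a\leqslant a^{3/4}$. Otherwise put

$$Y=\frac1N\sum_{k=3N}^{4N-1}\mathbb 1_B(Z_k),\qquad F=\frac1N\sum_{k=0}^{4N-1}P_2^k\mathbb 1_B,\qquad A=\{F>a/2\}.$$

Since $\pi_2(F)=4\pi_2(B)$, Markov's inequality gives $\pi_2(A)\leqslant8\pi_2(B)/a\leqslant1/2$.

For $n\leqslant3N$ we have $\mathsf E[Y\mid Z_0,\dots,Z_n]\leqslant F(Z_n)$. Stopping at $\sigma(A)$, and using $0\leqslant Y\leqslant1$, we get

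$$a=\mathsf E_\zeta[Y]\leqslant\frac a2+\mathsf P_\zeta[\sigma(A)>3N]\leqslant\frac a2+w\Big(\frac{8\pi_2(B)}a\Big)^3 .$$

Thus $a^4\leqslant1024\,w\,\pi_2(B)^3$, which proves Eq. (7).

It follows that $\bar\zeta$ has a density $g$. For $B=\{g>t\}$ we have $\pi_2(B)\leqslant\bar\zeta(B)/t$, so Eq. (7) gives $\bar\zeta(B)\leqslant c^4t^{-3}$. Hence

$$\|g\|_2^2=\int_0^\infty\bar\zeta(g>t)\,\mathrm dt\leqslant\int_0^\infty\min(1,c^4t^{-3})\,\mathrm dt=\tfrac32c^{4/3}=24w^{1/3}.\qquad\square$$

**Theorem 3.2.** *For all integers $b>a\geqslant3N$,*

$$\Big\|\sum_{k=a}^{b-1}(\zeta P_2^k-\pi_2)\Big\|_{4/3}\leqslant42N\big(w^{1/4}+\pi(V)^{1/4}\big). \tag{8}$$

**Proof.** Let $f$ be real and bounded with $\|f\|_4\leqslant1$, and put $u=\sum_{k=a}^{b-1}P_2^kf$. Then

$$u-P_2u=P_2^af-P_2^bf .$$

Let $c$ be a median of $u$ under $\pi_2$, and let $\sigma$ be the escape time from $\{u>c\}$. By Eq. (2), $\mathsf P_\zeta[\sigma>jN]\leqslant w2^{-j}$ for all $j\geqslant0$, so $\sigma$ has finite mean. Since $u(Z_\sigma)\leqslant c$, optional stopping gives

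$$\zeta(u)-c\leqslant\sum_{l\in\{a,b\}}\ \sum_{k\geqslant0}\mathsf E_\zeta\big[|P_2^lf(Z_k)|;\ \sigma>k\big]. \tag{9}$$

Split the inner sum into blocks $jN\leqslant k<(j+1)N$. By the Cauchy–Schwarz and Jensen inequalities, block $j$ contributes at most

$$\big(N\,\mathsf P_\zeta[\sigma>jN]\big)^{1/2}\Big(\sum_{k=jN}^{(j+1)N-1}\zeta P_2^{k+l}(f^2)\Big)^{1/2}\leqslant N\,(w2^{-j})^{1/6}\,(5w^{1/6})^{1/2}.$$

Here we used Lemma 3.1, the bound $\|f^2\|_2\leqslant1$, and $t^{1/2}\leqslant t^{1/6}$ on $[0,1]$. Since $2\sqrt5/(1-2^{-1/6})<42$, the right side of Eq. (9) is at most $42Nw^{1/4}$.

Applying this to $-f$ as well gives $|\zeta(u)-c|\leqslant42Nw^{1/4}$. The same argument with initial law $\pi_2$ gives $|\pi_2(u)-c|\leqslant42N\pi(V)^{1/4}$. Eq. (8) follows by the triangle inequality and duality. □

## 4. Removing the time average

Ergodic averages of one copy cannot control convergence at a fixed time, as a deterministic cycle shows. We now prove that those of the pair do. We start both copies from the same point and let one run $s$ steps ahead. No drift or escape condition is assumed in this section.

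Fix $1<p\leqslant2$, its conjugate exponent $q$, and an integer $m\geqslant1$. For $0\leqslant s<m$ put

$$\Delta_s(x)=\Big\|\frac1m\sum_{k=m}^{2m-1-s}\big(P^k(x,\cdot)\times P^{k+s}(x,\cdot)-\pi_2\big)\Big\|_p ,$$

and define $U\geqslant0$ by

$$U(x)^2=8\Big(\frac1m\sum_{s=0}^{m-1}\Delta_s(x)^p\Big)^{1/p}. \tag{10}$$

**Theorem 4.1.** *Suppose that $U(x)$ and $\|U\|_q$ are finite. Then for every integer $K\geqslant2q$ and every $n\geqslant2Km$,*

$$\|P^n(x,\cdot)-\pi\|_p\leqslant K\,U(x)\,\|U\|_q^{K-1}. \tag{11}$$

Bounding one term of an average over $m$ times would normally cost a factor $m$, and no such factor appears in Eq. (11). The reason is that the averages of the pair are autocorrelations in time. The proof is a kernel version of the Fourier argument for local limit theorems, using the mixed norms of Hille and Tamarkin (1934).

**Proof.** For $\theta\in[0,2\pi)$ define

$$R_\theta=\frac1m\sum_{k=m}^{2m-1}\mathrm e^{\mathrm ik\theta}D_k,\qquad u_\theta(y)=\|R_\theta(y,\cdot)\|_p .$$

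Let $\Theta$ be the measure $m\,\mathrm d\theta/2\pi$, which has total mass $m$.

Fix $y$ with $U(y)<\infty$. Expanding the product and grouping terms by their lag, we find

$$\overline{R_\theta(y,\cdot)}\times R_\theta(y,\cdot)=\sum_{|s|<m}\mathrm e^{\mathrm is\theta}g_s,\qquad g_s=\frac1{m^2}\sum_{k:\ m\leqslant k,\,k+s<2m}D_k(y,\cdot)\times D_{k+s}(y,\cdot). \tag{12}$$

The left side has $L^p$ norm $u_\theta(y)^2$.

The measure $D_k(y,\cdot)\times D_{k+s}(y,\cdot)$ is obtained from $P^k(y,\cdot)\times P^{k+s}(y,\cdot)-\pi_2$ by centring each coordinate. Each centring has norm at most 2 on $L^p(\pi_2)$. Also, $g_{-s}$ is $g_s$ with its coordinates exchanged. Hence $\|g_s\|_p\leqslant4\Delta_{|s|}(y)/m$, and Eq. (10) gives

$$\sum_s\|g_s\|_p\leqslant U(y)^2,\qquad\Big(\sum_s\|g_s\|_p^p\Big)^{1/p}\leqslant m^{-1/q}\,U(y)^2 . \tag{13}$$

The first inequality shows that $u_\theta(y)\leqslant U(y)$ for every $\theta$.

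Now identify each $g_s$ with its density. Since $p\leqslant q$, we can apply Minkowski's integral inequality, followed by the Hausdorff–Young inequality at each point $z\in\mathsf X^2$:

$$\Big(\int u_\theta(y)^{2q}\frac{\mathrm d\theta}{2\pi}\Big)^{1/q}
\leqslant\bigg(\int\Big(\int\Big|\sum_s\mathrm e^{\mathrm is\theta}g_s(z)\Big|^q\frac{\mathrm d\theta}{2\pi}\Big)^{p/q}\pi_2(\mathrm dz)\bigg)^{1/p}
\leqslant\Big(\sum_s\|g_s\|_p^p\Big)^{1/p}.$$

By the second inequality in Eq. (13), this yields $\int u_\theta(y)^{2q}\,\mathrm d\Theta\leqslant U(y)^{2q}$. Combining it with the uniform bound, and using $K\geqslant2q$, we obtain

$$\Big(\int u_\theta(y)^K\,\mathrm d\Theta\Big)^{1/K}\leqslant U(y). \tag{14}$$

Put $v_\theta=\|u_\theta\|_{L^q(\pi)}$. Since $K\geqslant q$, Minkowski's inequality and Eq. (14) give

$$\Big(\int v_\theta^K\,\mathrm d\Theta\Big)^{1/K}\leqslant\|U\|_q . \tag{15}$$

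By Eq. (4) and Hölder's inequality, $\|\nu R_\theta\|_p\leqslant v_\theta\|\nu\|_p$ whenever $\|\nu\|_p<\infty$. Thus $\|R_\theta^K(x,\cdot)\|_p\leqslant u_\theta(x)v_\theta^{K-1}$. Hölder's inequality in $\theta$, with Eqs. (14) and (15), now shows that

$$\int\|R_\theta^K(x,\cdot)\|_p\,\mathrm d\Theta\leqslant U(x)\,\|U\|_q^{K-1}. \tag{16}$$

Finally, $R_\theta^K=\sum_l\alpha(l)\mathrm e^{\mathrm il\theta}D_l$, where $\alpha$ is the law of a sum of $K$ independent variables uniform on $\{m,\dots,2m-1\}$. This law has at most $Km$ atoms, so $\alpha(l)\geqslant1/(Km)$ for some $l<2Km$. Fourier inversion gives

$$D_l(x,\cdot)=\frac1{m\,\alpha(l)}\int\mathrm e^{-\mathrm il\theta}R_\theta^K(x,\cdot)\,\mathrm d\Theta .$$

By Eq. (16), Eq. (11) holds at time $l$. By Eq. (4) it holds at all later times. □

It follows that an $L^p$ shift coupling bound for the pair is equivalent to geometric convergence in $L^p$, with the same function $M$.

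**Theorem 4.2.** *Let $1<p\leqslant2$, let $L\geqslant1$ be an integer, and let $M:\mathsf X\to[1,\infty)$ satisfy $v=\|M\|_q<\infty$.*

(a) *Suppose that for all $x$, all $s\geqslant0$ and all $b>a\geqslant L$,*

$$\Big\|\sum_{k=a}^{b-1}\big(P^k(x,\cdot)\times P^{k+s}(x,\cdot)-\pi_2\big)\Big\|_p\leqslant L\,M(x)^2 . \tag{17}$$

*Put $m=\lceil128v^2L\rceil$. Then $\|D_n(x,\cdot)\|_p\leqslant2M(x)2^{-n/(2m)}$ for all $n\geqslant2\lceil2q\rceil m$.*

(b) *If $\|D_n(x,\cdot)\|_p\leqslant M(x)2^{-n/L}$ for all $x$ and all $n\geqslant L$, then Eq. (17) holds with $3L$ in place of $L$.*

**Proof.** (a) We have $U^2\leqslant8LM^2/m$, so $U\leqslant M/(4v)$. Apply Theorem 4.1 with $K=\lfloor n/(2m)\rfloor$, and use $v\geqslant1$ and $K4^{-K}\leqslant2^{-K}$.

(b) The $k$th term in Eq. (17) has norm at most $(2M(x)+M(x)^2)2^{-k/L}$, and $\sum_{k\geqslant L}2^{-k/L}\leqslant L$. □

## 5. Applications to convergence bounds

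We now combine Theorems 3.2 and 4.1. By Theorem 2.1, the hypothesis of the next result can be verified from bivariate drift alone.

**Theorem 5.1.** *Suppose that Eq. (2) holds with $\pi(V)\leqslant2$. Put $m=15000N$ and*

$$\bar V=\frac12\Big(V+\frac1m\sum_{s=0}^{m-1}P^sV\Big).$$

*Then for every $x$ and every $n\geqslant260m$,*

$$\|P^n(x,\cdot)-\pi\|_4\leqslant\bar V(x)^{1/8}\,2^{-n/(4m)}. \tag{18}$$

Note that $\pi(\bar V)\leqslant2$. If in addition $PV\leqslant\lambda V+b$ with $0\leqslant\lambda<1$, then $\bar V\leqslant V+b/(1-\lambda)$.

**Proof.** Take $p=4/3$ and $q=4$, and consider $x$ with $\bar V(x)<\infty$. For $0\leqslant s<m$, apply Theorem 3.2 to $\zeta=\delta_x\times P^s(x,\cdot)$. Its weight is $w_s=[V(x)+P^sV(x)]/2\geqslant1$, so

$$\Delta_s(x)\leqslant\frac{42N}{m}\big(w_s^{1/4}+2^{1/4}\big)\leqslant\frac{92N}{m}\,w_s^{1/4}.$$

The average of the $w_s$ is $\bar V(x)$. Jensen's inequality therefore gives $U^2\leqslant736(N/m)\bar V^{1/4}$.

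Put $M=(\bar V/2)^{1/8}$. Then $U\leqslant M/4$ and $\|M\|_4\leqslant\|M\|_8\leqslant1$. Theorem 4.1 yields

$$\|D_n(x,\cdot)\|_{4/3}\leqslant2^{-K}M(x),\qquad K\geqslant8,\quad n\geqslant2Km. \tag{19}$$

We next raise the exponent. Let $c=1+2^{-8}$. For any $\nu$ with a density, Eqs. (4) and (19) give

$$\|\nu P^{16m}\|_{4/3}\leqslant|\nu(\mathsf X)|+2^{-8}|\nu|(M)\leqslant c\,\|\nu\|_{8/7}.$$

The map $\nu\mapsto\nu P^{16m}$ is also a contraction on bounded densities. By the Riesz–Thorin theorem,

$$\|\nu P^{16m}\|_{7r/6}\leqslant c\,\|\nu\|_r,\qquad r\geqslant8/7 .$$

Apply this eight times, starting from $r=4/3$. Since $\frac43(\frac76)^8>4$ and $c^8<2^{1/8}$, Eq. (19) becomes

$$\|D_n(x,\cdot)\|_4\leqslant2^{-K}\bar V(x)^{1/8},\qquad K\geqslant8,\quad n\geqslant(2K+128)m .$$

For $n\geqslant260m$ take $K=\lfloor n/(2m)\rfloor-64$, which is at least $n/(4m)$. □

We can now prove Eq. (3).

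**Theorem 5.2.** *For every Markov kernel with an invariant probability on a countably generated space,*

(a) $N_0/6\leqslant t_2\leqslant4\cdot10^6N_0$;

(b) $N_1/24\leqslant\bar t_4\leqslant4\cdot10^6N_1$.

*In each case the two quantities are finite or infinite together.*

**Proof.** Both upper bounds follow from Eq. (18) at $n=260m=3.9\cdot10^6N$. For the lower bounds, fix $A$ with $\delta=\pi_2(A)\leqslant1/2$.

(a) Suppose that $t_2<\infty$. By Eq. (4), the sequence $\sup_x\|D_n(x,\cdot)\|_2$ is submultiplicative. It is therefore at most $1/8$ at $n=3t_2$. For every $z$ we then have

$$\|P_2^n(z,\cdot)-\pi_2\|_2^2\leqslant(1+\tfrac1{64})^2-1\leqslant\tfrac1{25}.$$

Hence $P_2^n(z,A)\leqslant\delta+\sqrt\delta/5\leqslant\sqrt\delta$. The Markov property gives $\mathsf P_z[\sigma(A)>2jn]\leqslant\delta^j$, so $N_0\leqslant6t_2$.

(b) Suppose that $\bar t_4<\infty$, and let $\epsilon_n$ be the $L^4(\pi)$ norm of $x\mapsto\|D_n(x,\cdot)\|_4$. By Eq. (4) and Hölder's inequality, $\epsilon_{k+l}\leqslant\epsilon_k\epsilon_l$. Thus $\epsilon_n\leqslant1/8$ at $n=3\bar t_4$. Put

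$$V(x)=\|P^n(x,\cdot)\|_2^2,\qquad r(x)=\|P^n(x,\cdot)\|_4 .$$

Then $V\geqslant1$, $\pi(V)\leqslant65/64$ and $\|r\|_4\leqslant9/8$.

Let $\nu$ be a positive measure on $A$ with $\|\nu\|_2<\infty$. Two applications of Hölder's inequality give

$$\|\mathbb 1_A\cdot\nu P_2^n\|_2\leqslant\delta^{1/4}\int_Ar(x)r(y)\,\nu(\mathrm dx,\mathrm dy)\leqslant\tfrac{81}{64}\,\delta^{1/2}\|\nu\|_2\leqslant\delta^{1/8}\|\nu\|_2 .$$

The last step uses $2^{-3/8}<64/81$. For $z=(x,y)$ we also have $\|P_2^n(z,\cdot)\|_2=\sqrt{V(x)V(y)}\leqslant W(z)$. Iterating, we find

$$\mathsf P_z[Z_n,Z_{2n},\dots,Z_{Jn}\in A]\leqslant\delta^{1/2}\,\delta^{(J-1)/8}\,W(z)\leqslant W(z)\,\delta^{J/8}.$$

Taking $J=8j$ gives Eq. (2) with $N=8n=24\bar t_4$. □

Thus, by Theorem 2.1, a bound on $t_2$ or $\bar t_4$ of the correct order can always be certified by test functions as in Eq. (5). In the other direction, slow $L^2$ mixing is always witnessed by one fixed set in which two independent copies can stay too long.

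The uniform mixing time is characterised in the same way.

**Corollary 5.3.** *Let $P$ be finite and irreducible, and let $\hat N$ be the larger of the values of $N_0$ for $P$ and for its time reversal $P^*$. Let $t_\infty$ be the least $n\geqslant1$ with $\max_{x,y}|P^n(x,y)/\pi(y)-1|\leqslant1/2$. Then*

$$\hat N/6\leqslant t_\infty\leqslant8\cdot10^6\hat N .$$

**Proof.** The time $t_\infty$ is the same for $P$ and $P^*$, and so it dominates both $t_2(P)$ and $t_2(P^*)$. By the Cauchy–Schwarz inequality,

$$\Big|\frac{P^{k+l}(x,y)}{\pi(y)}-1\Big|\leqslant\|P^k(x,\cdot)-\pi\|_2\,\|P^{*l}(y,\cdot)-\pi\|_2 .$$

Hence $t_\infty\leqslant t_2(P)+t_2(P^*)$, and Theorem 5.2(a) completes the proof. □

**Example 1** (*A cycle with restarts*)**.** On $\mathbb Z_k$, with $k\geqslant2$, let the chain move from $x$ to $x+1$ with probability $1-\gamma$, and otherwise restart from the uniform law. Here $0<\gamma\leqslant1/2$. We have

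$$\|D_n(x,\cdot)\|_2=(1-\gamma)^n\sqrt{k-1},$$

so $t_2$ has order $\gamma^{-1}\log k$. The operator norm of $D_n$ on $L^2(\pi)$ is $(1-\gamma)^n$, so the relaxation time has order $\gamma^{-1}$.

A single copy can stay in a proper subset $B$ for $k$ steps only if it restarts and its first restart lands in $B$. This has probability at most $\pi(B)$. The one-copy analogue of $N_0$ is therefore at most $k$, however small $\gamma$ is. For $\gamma=1/k$, both this quantity and the relaxation time are $O(k)$, while $t_2$ has order $k\log k$.

The pair detects the missing factor. The diagonal has measure $1/k$, and two copies started on it stay there for $n$ steps with probability at least $(1-\gamma)^{2n}$.

**Example 2** (*Contracting and antithetic normals*)**.** Let $P(x,\cdot)$ be the $N(\theta x,(1-\theta^2)I)$ law on $\mathbb R^d$, with $1/2\leqslant|\theta|<1$. For $d=1$ these chains appear in Examples 2 and 4 of Roberts and Tweedie (1999). They have $t_2=\infty$.

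Let $p_n$ be the $n$-step density with respect to $\pi$, and put $r=\theta^n$. For $a=2,3,4$ and $(a-1)|r|<1$, Gaussian integration gives

$$\int p_n^a\,\mathrm d\pi_2=\big[(1-r^2)^{a-1}\big(1-(a-1)^2r^2\big)\big]^{-d/2}.$$

The case $a=2$ shows that $\|p_n-1\|_4\geqslant\sqrt d\,|r|$. Expanding $(p_n-1)^4$ shows that $\|p_n-1\|_4^4=O(dr^2)$ when $dr^2$ is small. Thus $\bar t_4$ has order $\log(2d)/(1-|\theta|)$, uniformly in $d$ and $\theta$.

By Theorems 2.1 and 5.2(b), bivariate drift holds at a scale of this order. Its dependence on dimension is only logarithmic. The case $\theta=1/2$ is the example used by Qin and Hobert (2021) to exhibit the limitations of one-step minorisation in high dimensions.

Finally, we note what these results leave open. The constants are too large for numerical use, and Eq. (5) requires a family of test functions, which may be hard to construct. The results say nothing when $t_2$ and $\bar t_4$ are infinite, as they are for Metropolis chains with rejections on a continuous space.

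Nor is $N_0$ equivalent to the total variation mixing time, which has order $\gamma^{-1}$ in Example 1. The natural candidate there is the largest mean time for the pair to escape from a set of measure at most $1/2$. This corresponds to $p=1$, where Theorem 4.1 gives nothing because $q=\infty$. We do not know whether that equivalence holds up to absolute constants.
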